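# Minimax-Optimal Learning of Nonlinear Prediction Models from Time-Series Privileged Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a learner gains from seeing, during training only, the states that a system passes through between baseline and outcome. The system is a diffusion in dimension $d\ge2$ with unknown nonlinear drift and noise. Each of $n$ training series is recorded at $T$ times after baseline. We find the minimax prediction risk, up to constant factors, for all $n$ and $T$. Until an explicit saturation point, one series is worth $T$ classical examples, or $T^2$ if the dynamics do not change over time. Privileged learning then converges polynomially faster than any classical learner can. For stationary dynamics in dimensions two and three it reaches the parametric rate $1/n$, although the prediction function is nonparametric. The optimal rates are attained by recursive least squares on Fourier features, with one correction step in the stationary case.

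## 1 INTRODUCTION

Models that predict a distant outcome are often trained on records that also show what happened along the way. A disease registry, for instance, contains follow-up visits that have not yet taken place when a prognosis is needed. Such data are *privileged information* (Vapnik and Vashist, 2009).

Karlsson et al. (2022) proposed learning using privileged time series (LuPTS), which fits one regression per time step and composes the fits. In Gaussian-linear systems, they proved that its risk is at most that of ordinary least squares. They left open both nonlinear transitions and the value of stationarity. Jung and Johansson (2022) extended the comparison to latent linear systems whose representation is known up to a linear map. For unknown representations they obtained consistency, without a guaranteed gain.

These guarantees compare estimators that converge at the same parametric rate. They do not say whether privileged series help when the form of the system is unknown, how large the gain can be, or how often the series should be recorded.

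**Contributions.** We answer these three questions for nonlinear diffusions. For prediction functions of smoothness $\beta>2$, we prove matching upper and lower bounds on the excess squared risk:

| Training data and dynamics | Minimax risk | Floor |
|---|---|---|
| Baseline and outcome only | $n^{-\frac{2\beta}{2\beta+d}}$ | |
| $T$ privileged states, non-stationary | $(nT)^{-\frac{2\beta}{2\beta+d}}+{}$floor | $\frac{\log n}{n}$ for $d=2$; $n^{-\frac{2\beta}{2\beta+d-2}}$ for $d\ge3$ |
| $T$ privileged states, stationary | $(nT^2)^{-\frac{2\beta}{2\beta+d}}+{}$floor | $\frac1n$ for $d\le3$; $\frac{\log n}{n}$ for $d=4$; $n^{-\frac{2\beta}{2\beta+d-4}}$ for $d\ge5$ |

The lower bounds hold for all learners, biased or not. The upper bounds assume neither a known representation nor that the features are closed under the dynamics. We also give a learner that adapts to smoothness and stationarity and remains competitive with classical learning if the model is wrong.

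## 2 PROBLEM SETTING

States lie on the torus $(\mathbb R/2\pi\mathbb Z)^d$, with $d\ge2$. Densities and the $L^2$ norm $\|\cdot\|$ refer to its uniform probability measure.

**Assumption 1 (Markov diffusion).** The state evolves as
$$dS_t=b(t,S_t)\,dt+a(t,S_t)^{1/2}\,dB_t,\qquad 0\le t\le1,$$
where $B$ is a Brownian motion. The outcome $Y\in[-1,1]$ is conditionally independent of the path given $S_1$.

Let $\rho(t,\cdot)$ be the density of $S_t$ and let $u(t,x)=\mathbb E[Y\mid S_t=x]$. The functions $a,b,\rho,u$ are all unknown. To justify differentiation, we take $a$, $b$ and $\rho(0,\cdot)$ to be smooth. Only the following bounds enter our constants.

**Assumption 2 (Regularity).** For some $\beta>2$ and all $t$,
$$L^{-1}I\preceq a\preceq LI,\qquad |\nabla a|,\ |b|,\ |\nabla\log\rho|\le L,\qquad \|u(t,\cdot)\|_{C^\beta}\le L .$$

Here $\nabla$ acts on $x$, and $C^\beta$ is the Hölder space with $\lceil\beta\rceil-1$ derivatives. We fix $L$ larger than a constant depending on $d$ and $\beta$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\beta,L$.

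Let $\mathcal P_1$ contain all systems satisfying both assumptions. Let $\mathcal P_2\subset\mathcal P_1$ contain the *stationary* ones, for which $a$ and $b$ do not depend on $t$. These need not start in equilibrium.

Put $X_j=S_{j/T}$. A *privileged learner* sees $n$ independent copies of $(X_0,\dots,X_T,Y)$, and a *classical learner* sees $n$ copies of $(X_0,Y)$. Both return a function $\hat h$ of $X_0$ alone. Its expected excess squared risk is
$$\overline R(\hat h)=\mathbb E\big[(\hat h(X_0)-u(0,X_0))^2\big],$$
where $X_0$ is a new test point. For $p\in\{1,2\}$, we write $\mathcal R_p(n,T)$ for $\inf_{\hat h}\sup_{\mathcal P_p}\overline R(\hat h)$ over privileged learners, and $\mathcal R_p^{\rm cl}(n)$ for the same quantity over classical learners.

## 3 LEARNING USING PRIVILEGED TIME SERIES IN NONLINEAR DYNAMICAL SYSTEMS

Let $(\phi_k)_{k\in\mathbb Z^d}$ be the real orthonormal Fourier basis, so that $|\phi_k|\le\sqrt2$. Let $V_J$ be the span of the $\phi_k$ with $|k|\le J$, and let $Q_J$ be the orthogonal projection onto $V_J$. For $n\ge3$, set
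$$\gamma=\min\Big\{\frac{2}{2\beta+d-2p},\frac{d}{2p\beta}\Big\},\qquad \delta=\frac{\lceil Tn^{-\gamma}\rceil}{T},\qquad N=\lfloor1/\delta\rfloor,$$
$$K_0=n^{\frac1{2\beta+d}},\qquad K=(nN^p)^{\frac1{2\beta+d}},\qquad M=K\log n .$$
The algorithm keeps the observed states $Z_j=S_{j\delta}$, for $j=0,\dots,N$. Its features are $\phi=(\phi_k)_{|k|\le M}$. We identify functions in $V_M$ with their coefficient vectors and write $\hat{\mathbb E}$ for a sample average. Singular matrices are pseudo-inverted.

---

**Algorithm 1: LuPTS with Fourier features**

**Flag:** Stationarity (false for $p=1$, true for $p=2$).

*Without stationarity:*

1. For each $j<N$, let $\hat A_j$ minimize $\hat{\mathbb E}|A^\top\phi(Z_j)-\phi(Z_{j+1})|^2$.
2. Let $\hat v_N\in V_M$ be the least-squares fit of $Y$ on $Z_N$. Put $\hat v_j=\hat A_j\hat v_{j+1}$ for $j=N-1,\dots,0$.

*With stationarity:* Split the series into three parts of size $\lfloor n/3\rfloor$. Within each part, pool the pairs $(\xi,\xi')=(Z_l,Z_{l+1})$ with $\lfloor N/2\rfloor\le l<N$.

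1. On part 1, let $\tilde A$ minimize $\hat{\mathbb E}|A^\top\phi(\xi)-\phi(\xi')|^2$, and let $\tilde v_N\in V_{K_0}$ be the least-squares fit of $Y$ on $Z_N$. Put $\tilde v_j=\tilde A^{N-j}\tilde v_N$.
2. On part 2, compute the same matrix fit, called $\hat A$, and $\hat G=\hat{\mathbb E}\,\phi(\xi)\phi(\xi)^\top$.
3. On part 3, let $\hat v_N\in V_M$ be the least-squares fit of $Y$ on $Z_N$. For $j=N-1,\dots,0$, put
$$\hat v_j=\tilde v_j+\hat A(\hat v_{j+1}-\tilde v_{j+1})+\hat G^{-1}\hat{\mathbb E}\big[\phi(\xi)\big(\tilde v_{j+1}(\xi')-\tilde v_j(\xi)\big)\big].$$

**Return** $Q_K\hat v_0$, clipped to $[-1,1]$.

---

Apart from the last line, the first branch is the estimator of Karlsson et al. applied to features, as in Jung and Johansson (2022). The second branch starts from a pooled estimator like theirs and corrects it once on new data.

### 3.1 Variance Reduction Through Damping

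For $f=\sum_kf_k\phi_k$, define
$$\lambda_k=\min\{1,\delta(1+|k|^2)\},\qquad \|f\|_+^2=\sum_k\lambda_kf_k^2,\qquad \|f\|_-^2=\sum_k\lambda_k^{-1}f_k^2 .$$
Our analysis rests on the fact that high frequencies cannot be predicted even one step ahead.

**Lemma 1.** *For all $f,g\in L^2$ and $j<N$,*
$$\|f\|_+^2+\|g\|_+^2\lesssim \mathbb E\big(f(Z_{j+1})-g(Z_j)\big)^2+\delta\|f\|^2 .$$

The proofs of the lemma and of both theorems below are in the Appendix.

**Remark 1.** Informally, each regression discards a fraction of order $\lambda_k$ of frequency $k$. Only the errors of the first $1/\lambda_k$ regressions therefore reach the predictor at that frequency. Without stationarity, these errors are uncorrelated and each has variance of order $\delta/n$. With stationarity, each has variance of order $\delta/(nN)$, but they can add coherently. The resulting variance at frequency $k$ is of order $1/(n\min\{N,1+|k|^2\}^p)$, compared with $1/n$ for direct regression.

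Define the floor
$$r_p(n)=\begin{cases}1/n,&d<2p,\\ (\log n)/n,&d=2p,\\ n^{-2\beta/(2\beta+d-2p)},&d>2p.\end{cases}$$

**Theorem 1.** *For $p\in\{1,2\}$, $n\ge3$, $T\ge1$ and every system in $\mathcal P_p$, the output of Algorithm 1 satisfies*
$$\overline R(\hat h)\lesssim (nT^p)^{-\frac{2\beta}{2\beta+d}}+r_p(n).$$

**Bias and variance.** Recursive prediction can accumulate approximation error, and here the number of steps grows with $n$. Lemma 6 shows that the total bias stays of the same order as the bias of a single regression. The dynamics damp the approximation errors as well as the noise.

### 3.2 Optimality Among All Learners

**Theorem 2.** *For $p\in\{1,2\}$, $n\ge3$ and $T\ge1$,*
$$\mathcal R_p(n,T)\asymp (nT^p)^{-\frac{2\beta}{2\beta+d}}+r_p(n),\qquad \mathcal R_p^{\rm cl}(n)\asymp n^{-\frac{2\beta}{2\beta+d}} .$$
*The lower bound of order $r_p(n)$ holds even if entire paths are observed and $a=I$ is known.*

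Comparing the two terms gives an exchange rate between the two kinds of data.

**Corollary 1.** *If $d\ne2p$, then*
$$\mathcal R_p(n,T)\asymp\mathcal R_p^{\rm cl}\big(\lceil n\min\{T,n^\gamma\}^p\rceil\big).$$
*If $d=2p$, the same holds up to a factor $\log n$ in the risk.*

For example, take $d=\beta=3$. The classical rate is $n^{-2/3}$, and privileged series improve it to $n^{-6/7}$. Under stationarity, $n^{1/4}$ recordings per series give the rate $1/n$. A classical learner needs on the order of $n^{3/2}$ examples to match this.

### 3.3 Adaptation And Misspecification

**Corollary 2.** *Let $n\ge16$, and fix any classical learner with predictions in $[-1,1]$. There is a privileged learner, depending on none of $\beta,L,p$, with two guarantees:*

1. *On every class $\mathcal P_p$, its excess risk is $\lesssim\mathcal R_p(n,T)+(\log\log n)/n$.*
2. *For every distribution with $|Y|\le1$, Markov or not, its risk exceeds that of the classical learner trained on $\lfloor n/2\rfloor$ examples by at most $C(\log\log n)/n$.*

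*Proof.* On half the data, run the classical learner. On the same half, run Algorithm 1 with both flags and each smoothness $2+i/\log n$, for $1\le i\le\log^2n$.

On the other half, combine these $m=O(\log^2n)$ predictors by mirror averaging. For squared loss, with outcomes and predictions in $[-1,1]$, the expected risk of this aggregate exceeds that of the best candidate by $O((\log m)/n)$ (Juditsky et al., 2008). This gives the second claim.

For large $n$, one grid point is within $1/\log n$ of $\beta$. Its tuning parameters are within constant factors of those for $\beta$. The proof of Theorem 1 is unaffected by such factors, which gives the first claim. ∎

## 4 RELATED WORK

Distillation is a general way to use privileged information (Lopez-Paz et al., 2016). Xia and Wainwright (2024) bound the risk of a related surrogate method in terms of the accuracy of its first stage. Intermediate supervision has also been studied for token sequences (Hanneke et al., 2026; Doron-Arad et al., 2026). Recursive and direct forecasts in linear systems are compared by Ing (2003) and Somalwar et al. (2026).

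In reinforcement learning, backward regression is fitted policy evaluation (Tsitsiklis and Van Roy, 2001), and the classical learner is Monte Carlo regression. For finite chains, Grünewälder and Obermayer (2011) compare temporal-difference and Monte Carlo estimates. Cheikhi and Russo (2023) express the asymptotic gain through the pooling and crossing of trajectories. Our rates agree with that intuition. The stationary rate is parametric exactly for $d\le3$, the dimensions in which Brownian paths intersect (Dvoretzky et al., 1950).

The closest analysis is that of Mou (2025), who studies least-squares temporal differences for a stationary diffusion on a fine time grid. His main theorem is an upper bound in a Sobolev norm, with a martingale term that grows sublinearly in the number of features. The use of ellipticity to stabilize Bellman equations appears there, as does a bound on $\nabla\log\rho$. We determine the minimax prediction risk for every grid and also allow time-varying dynamics.

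Projection estimates of transition operators were studied by Gobet et al. (2004) and Nickl (2024). For invariant densities, rates with $d-2$ in place of $d$ and thresholds in the sampling frequency are known (Dalalyan and Reiß, 2007; Amorino and Gloter, 2022). Our bias bound adapts the duality argument of Galerkin methods (Thomée, 2006). Fitting different nuisance quantities on separate samples follows Newey and Robins (2018).

## 5 DISCUSSION

In nonlinear diffusions, privileged time series change the rate of learning. Stationarity squares the value of a series, and frequent recording lowers the dimension in the rate by two or by four, down to the parametric limit. The representation need not be known: the model includes latent Brownian motions observed through unknown smooth invertible maps that satisfy Assumption 2.

The results have limits. We assume a periodic state space with $d\ge2$ and noise in every direction, and our constants may grow quickly with $d$. The comparison is minimax, so it does not imply the instance-wise dominance that Karlsson et al. prove in their linear model. We have not shown that the correction in the stationary branch is necessary, and we report no experiments.

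# Appendix

- **A. Proof of Theorem 1.** We prove Lemma 1, transfer it to the sample, bound the fluctuations and the bias, and combine the bounds.
- **B. Proof of Theorem 2.** One family of systems gives the floor. A second gives the dependence on $T$ and the classical lower bound.

## A PROOF OF THEOREM 1

The risk is at most 4 and $r_p(n)\ge1/n$, so we may assume that $n$ exceeds a large constant. We write $\Delta$ for the Laplacian and $a:\nabla^2f=\sum_{i,j} a_{ij}\partial_i\partial_jf$.

### A.1 Notation And Tuning

Let $P_{s,t}f(x)=\mathbb E[f(S_t)\mid S_s=x]$ and $P_j=P_{j\delta,(j+1)\delta}$. Put $u_j=u(j\delta,\cdot)$ and $\rho_j=\rho(j\delta,\cdot)$, so that $u_j=P_ju_{j+1}$.

Assumption 2 gives $\rho\asymp1$. Jensen's inequality then gives $\|P_{s,t}f\|\lesssim\|f\|$. By Jackson's approximation theorem, $\|(I-Q_J)u_j\|\lesssim J^{-\beta}$ for $J\ge1$.

Define
$$s_J=\frac1{nN^p}\sum_{|k|\le J}\lambda_k^{-p},\qquad r=K^{-2\beta}+s_K,\qquad \kappa=Ns_M .$$
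We claim that
$$N\le K^2,\qquad r\lesssim(nT^p)^{-\frac{2\beta}{2\beta+d}}+r_p(n),\tag{1}$$
$$\kappa\lesssim Nr\log^dn,\qquad N^2r+NK_0^{-2\beta}\lesssim n^{-c}.\tag{2}$$

By construction, $\frac12\le N\delta\le1$, $N\le n^\gamma$ and $N\asymp\min\{T,n^\gamma\}$. Thus $n\ge N^{\beta+d/2-p}$. This gives $N\le K^2$, and hence $K\le n^{1/(2\beta+d-2p)}$. Consequently
$$s_K\lesssim\frac{K^d}{nN^p}+\frac1n\sum_{|k|\le K}(1+|k|^2)^{-p}\lesssim K^{-2\beta}+r_p(n).$$
Substituting the value of $\gamma$ shows that $(n^{1+p\gamma})^{-2\beta/(2\beta+d)}\le r_p(n)$. This proves (1).

Since $\lambda_k$ is nondecreasing in $|k|$, we have $s_M\lesssim(M/K)^ds_K$, which bounds $\kappa$. Since $r_p(n)\le n^{-\gamma\beta}\log n$, we have $N^2r\lesssim K^{4-2\beta}+n^{-\gamma(\beta-2)}\log n$. Finally,
$$1/\gamma\ge\max\{\beta,\beta+d/2-2\}>1+d/(2\beta),$$
as one checks separately for $d\le4$ and $d>4$. This bounds $NK_0^{-2\beta}$ and proves (2).

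By (1), it suffices to prove $\overline R(\hat h)\lesssim r$.

### A.2 Proof Of Lemma 1

By density, we may take $f$ smooth. On $[j\delta,(j+1)\delta]$, the function $F(t)=P_{t,(j+1)\delta}f$ solves $\partial_tF+\frac12a:\nabla^2F+b\cdot\nabla F=0$. Itô's formula gives
$$\sigma^2:=\mathbb E\big(f(Z_{j+1})-P_jf(Z_j)\big)^2=\int\mathbb E[\nabla F^\top a\nabla F]\,dt\gtrsim\int\|\nabla F\|^2dt .$$
Writing $\partial_tF=-\frac12\operatorname{div}(a\nabla F)+(\frac12\operatorname{div}a-b)\cdot\nabla F$ shows that
$$\sum_{k\ne0}|k|^{-2}(\partial_tF_k)^2\lesssim\|\nabla F\|^2.$$

For a scalar function $y$ on an interval of length $\delta$, and for $k\neq0$,
$$\sup y^2\le\delta^{-1}\!\int y^2+2\!\int|yy'|\le(\delta^{-1}+|k|^2)\!\int y^2+|k|^{-2}\!\int(y')^2 .$$
Apply this to $y=F_k$, multiply by $\lambda_k$, and use $\lambda_k(\delta^{-1}+|k|^2)\le3|k|^2$. Summing over $k\ne0$ and adding the zero frequency gives $\|F(t)\|_+^2\lesssim\sigma^2+\delta\|f\|^2$ for every $t$. At the two endpoints, this bounds $\|f\|_+^2$ and $\|P_jf\|_+^2$.

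The lemma now follows from $\|g\|_+\le\|P_jf\|_++\|g-P_jf\|$ and
$$\mathbb E\big(f(Z_{j+1})-g(Z_j)\big)^2=\sigma^2+\mathbb E(P_jf-g)^2(Z_j).\qquad∎$$

### A.3 The Fitted Transitions

To treat both branches together, let $(\xi_j,\xi_j')=(Z_j,Z_{j+1})$ if $p=1$. If $p=2$, let $(\xi_j,\xi'_j)=(\xi,\xi')$ for every $j$, with both $\mathbb E$ and $\hat{\mathbb E}$ averaging over the pooled times. In both cases $\mathbb E[f(\xi_j')\mid\xi_j]=P_jf(\xi_j)$.

For a sequence of functions $v=(v_0,\dots,v_N)$, put
$$q_j(v)=\mathbb E\big(v_{j+1}(\xi_j')-v_j(\xi_j)\big)^2+\delta\|v_{j+1}\|^2,\qquad \mathcal Q(v)=\sum_{j<N}q_j(v).$$
Lemma 1 gives $\|v_j\|_+^2+\|v_{j+1}\|_+^2\lesssim q_j(v)$.

Fix one sample: all the data if $p=1$, or one part if $p=2$. Let $\Omega_j$ be the event that the sample averages of the quadratic forms
$$f(Z_i)^2\quad(i\le j),\qquad \big(f(Z_{i+1})-g(Z_i)\big)^2+\delta\|f\|^2\quad(i<j)$$
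are within a factor two of their expectations, for all $f,g\in V_M$.

We bound its probability by the matrix Chernoff inequality (Tropp, 2012). If $m$ i.i.d. positive semidefinite $D\times D$ matrices have mean $I$ and norm at most $R$, then their average has spectrum in $[\frac12,2]$, except with probability at most $2De^{-m/(8R)}$.

Let $\Lambda=\sum_{|k|\le M}\lambda_k^{-1}$. By (2), $\dim V_M\le\Lambda\le nN\kappa\lesssim n^{1-c}$. For $f\in V_M$, Cauchy–Schwarz gives $\sup f^2\le2\Lambda\|f\|_+^2$. By Lemma 1, each form above is therefore at most $C\Lambda$ times its expectation. A union bound gives
$$\mathbb P(\Omega_N^c)\lesssim1/n.\tag{3}$$

For $j<N$, let $\hat G_j=\hat{\mathbb E}\,\phi(\xi_j)\phi(\xi_j)^\top$ and $\hat A_j=\hat G_j^{-1}\hat{\mathbb E}\,\phi(\xi_j)\phi(\xi_j')^\top$. Let $\hat G_N$ be the Gram matrix at $Z_N$ if $p=1$, and the pooled Gram matrix if $p=2$. Write $|f|_j^2=f^\top\hat G_jf$. On $\Omega_N$,
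$$|f|_j\asymp\|f\|,\qquad \hat{\mathbb E}f(\xi_j')^2\le(1+C\delta)|f|_{j+1}^2.\tag{4}$$
The second bound is immediate for $p=1$. For $p=2$, it follows from $\hat{\mathbb E}f(\xi')^2\le\hat{\mathbb E}f(\xi)^2+\frac2N\hat{\mathbb E}f(Z_N)^2$.

**Lemma 2 (Stability).** *On $\Omega_N$, if $e_j=\hat A_je_{j+1}+\hat G_j^{-1}y_j$ for $j<N$, then*
$$\|e_0\|^2+\mathcal Q(e)\lesssim\|e_N\|^2+\sum_{j<N}\|y_j\|_-^2 .$$

*Proof.* Multiply the recursion by $2e_j^\top\hat G_j$ and complete the square:
$$|e_j|_j^2+\hat{\mathbb E}\big(e_{j+1}(\xi_j')-e_j(\xi_j)\big)^2=\hat{\mathbb E}\,e_{j+1}(\xi_j')^2+2y_j^\top e_j .$$
The last term is at most $2\|y_j\|_-\|e_j\|_+\le\frac14q_j(e)+C\|y_j\|_-^2$. Add $\delta\|e_{j+1}\|^2$ to both sides and use $\Omega_N$ and (4). This gives
$$|e_j|_j^2+\tfrac14q_j(e)\le(1+C\delta)|e_{j+1}|_{j+1}^2+C\|y_j\|_-^2 .$$
Iterate, using $N\delta\le1$. ∎

Let $W_j=Q_K\hat A_0\cdots\hat A_{j-1}$, with $W_0=Q_K$.

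**Lemma 3 (Damping).** *On $\Omega_N$, we have $\|W_j\|_{\rm op}\lesssim1$, and the trace norm satisfies*
$$\|W_l^\top W_j\|_{\rm tr}\lesssim\sum_{|k|\le K}e^{-c(j+l)\lambda_k}.$$
*For $p=1$, the event $\Omega_{\max(j,l)}$ suffices.*

*Proof.* The residual of a least-squares fit is orthogonal to the fit. Together with Lemma 1 and (4), this gives
$$|\hat A_jf|_j^2=\hat{\mathbb E}f(\xi_j')^2-\hat{\mathbb E}\big(f(\xi_j')-(\hat A_jf)(\xi_j)\big)^2\le(1+C\delta)|f|_{j+1}^2-c\|f\|_+^2 .$$

Order the frequencies by $|k|$, so that $\lambda_{(1)}\le\lambda_{(2)}\le\cdots$. If the first $i-1$ coefficients of $f$ vanish, then $\|f\|_+^2\gtrsim\lambda_{(i)}|f|_{j+1}^2$. By the Courant–Fischer theorem, the $i$th largest singular value of $\check A_j=\hat G_j^{1/2}\hat A_j\hat G_{j+1}^{-1/2}$ is at most $e^{C\delta-c\lambda_{(i)}}$.

Now $W_j=Q_K\hat G_0^{-1/2}\check A_0\cdots\check A_{j-1}\hat G_j^{1/2}$, which gives the operator bound. The product $W_l^\top W_j$ has $j+l$ factors of the form $\check A_i$ or $\check A_i^\top$. Its other three factors have bounded norm, and one of them, $\hat G_0^{-1/2}Q_K\hat G_0^{-1/2}$, has rank $\dim V_K$. The claim follows from the inequality
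$$\sum_i\sigma_i(H_1\cdots H_m)\le\sum_i\prod_{s=1}^m\sigma_i(H_s)$$
for decreasingly ordered singular values (Horn, 1950). ∎

### A.4 Fluctuations

Define the linear map
$$\zeta_j(v)=(\hat{\mathbb E}-\mathbb E)\big[\phi(\xi_j)\big(v_{j+1}(\xi_j')-v_j(\xi_j)\big)\big].$$

**Lemma 4.** *For a fixed sequence $v$ of bounded functions, $\mathbb E\|\zeta_j(v)\|_-^2\lesssim\kappa\,q_j(v)$.*

*Proof.* For $p=1$, each coordinate has variance at most $2q_j(v)/n$, which suffices.

For $p=2$, write $P=P_0$, $l_0=\lfloor N/2\rfloor$ and $w=Pv_{j+1}-v_j$. Then $\|w\|^2\lesssim q_j(v)$, and
$$v_{j+1}(Z_{l+1})-v_j(Z_l)=\big[v_{j+1}(Z_{l+1})-Pv_{j+1}(Z_l)\big]+w(Z_l).$$
The brackets are martingale differences in $l$. They contribute variance $\lesssim q_j(v)/(nN)$ to each coordinate. Their total contribution is thus $\lesssim\kappa q_j(v)$.

For the other term, fix $k$ and put $F=\phi_kw$. For $l_0\le l<N$, define
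$$H_l=\sum_{i=l}^{N-1}F(Z_i),\qquad U_l(x)=\mathbb E[H_l\mid Z_l=x],\qquad \mu=\max_l\mathbb EH_l^2 .$$
The decomposition
$$H_{l_0}=U_{l_0}(Z_{l_0})+\sum_{l>l_0}\big(U_l(Z_l)-PU_l(Z_{l-1})\big)$$
is orthogonal, and $\|U_l\|^2\lesssim\mu$. Lemma 1 therefore gives $\sum_l\|U_l\|_+^2\lesssim\mu$. On the other hand, expanding the square gives
$$\mathbb EH_m^2\le2\sum_{l\ge m}\mathbb E[F(Z_l)U_l(Z_l)]\le2\sum_l\|\rho_lF\|_-\|U_l\|_+ .$$
By Cauchy–Schwarz, $\mu\lesssim\sum_l\|\rho_lF\|_-^2$. The contribution of $w$ to $\mathbb E\|\zeta_j(v)\|_-^2$ is thus at most
$$\frac C{nN^2}\sum_l\sum_{|k|\le M}\lambda_k^{-1}\|\phi_k\rho_lw\|_-^2 .\tag{5}$$

Let $z_m$ be the complex Fourier coefficients of $\rho_lw$. Then
$$\|\phi_k\rho_lw\|_-^2\lesssim\sum_m|z_m|^2(\lambda_{m+k}^{-1}+\lambda_{m-k}^{-1}).$$
Among sets of frequencies of its size, the centered ball maximizes $\sum\lambda_k^{-2}$. By Cauchy–Schwarz,
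$$\sum_{|k|\le M}\lambda_k^{-1}\lambda_{m\pm k}^{-1}\le\sum_{|k|\le M}\lambda_k^{-2}.$$
Hence (5) is $\lesssim\kappa\|w\|^2$. ∎

### A.5 Bias

We first prove the parabolic estimate that we need.

**Lemma 5.** *Let $w$ solve $\partial_\tau w=\frac12a:\nabla^2w+\tilde b\cdot\nabla w$ on $[0,t]$, where $0<t\le1$. Suppose the coefficients are smooth, $a$ satisfies Assumption 2, and $|\tilde b|\le C$. Then*
$$\|\nabla w(t)\|\lesssim t^{-1/2}\|w(0)\|,\qquad \|(I-Q_M)w(t)\|\lesssim\frac{\log M}{M^2t}\|w(0)\| .$$

*Proof.* By density, take $w(0)$ smooth. Two integrations by parts give, for smooth $f$,
$$\langle\Delta f,a:\nabla^2f\rangle=\sum_l\int(\nabla\partial_lf)^\top a\,\nabla\partial_lf+O(\|\nabla f\|\|\nabla^2f\|)\ge c\|\nabla^2f\|^2-C\|\nabla f\|^2 .$$

Let $E_m=\|\nabla^mw\|^2$. Testing the equation against $w$ and against $-\Delta w$ gives
$$E_m'\le-cE_{m+1}+CE_m\qquad(m=0,1).$$
If $\tilde b=0$, this also holds for $m=2$. To see it, differentiate the equation in $x_l$, test against $-\Delta\partial_lw$, and sum over $l$. Only one derivative of $a$ is used.

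For a small constant $\epsilon$, the function $e^{-C\tau}\sum_m(\epsilon\tau)^mE_m(\tau)$, summed over these values of $m$, is therefore nonincreasing. Hence $E_m(\tau)\lesssim\tau^{-m}E_0(0)$. This proves the first claim.

It also shows that the solution operator $\mathcal U(t,\tau)$ for $\tilde b=0$ satisfies
$$\|(I-Q_M)\mathcal U(t,\tau)\|_{\rm op}\lesssim\min\Big\{1,\frac1{M^2(t-\tau)}\Big\}.$$
By Duhamel's formula and the first claim,
$$\|(I-Q_M)w(t)\|\lesssim\Big(\frac1{M^2t}+\int_0^t\min\Big\{1,\frac1{M^2(t-\tau)}\Big\}\frac{d\tau}{\sqrt\tau}\Big)\|w(0)\| .$$
Splitting at $t/2$ bounds the integral by $Ct^{-1/2}M^{-2}\log M$. ∎

Let $\nu_j$ be the density of $\xi_j$, and let $\Pi_j$ be the orthogonal projection onto $V_M$ in $L^2(\nu_j)$. Define the population recursion and its error by
$$\bar v_N=Q_Mu_N,\qquad \bar v_j=\Pi_jP_j\bar v_{j+1},\qquad \bar e_j=u_j-\bar v_j .$$

**Lemma 6 (The bias does not accumulate).** $\max_j\|\bar e_j\|\lesssim M^{-\beta}$.

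*Proof.* Put $\eta_j=(I-\Pi_j)(u_j-P_j\bar e_{j+1})$. Then $\bar e_j=P_j\bar e_{j+1}+\eta_j$, so
$$\bar e_j=P_{j\delta,N\delta}\bar e_N+\sum_{l=j}^{N-1}P_{j\delta,l\delta}\eta_l .\tag{6}$$
By (1), $M^2\delta\gtrsim\log^2n$. Also $\|(I-\Pi_j)f\|\lesssim\|(I-Q_M)f\|\le M^{-1}\|\nabla f\|$. The first claim of Lemma 5, applied to the backward equation, therefore gives
$$\|\eta_j\|\lesssim M^{-\beta}+\|\bar e_{j+1}\|/\log n.\tag{7}$$

We next show that, for $j<l<N$,
$$\|P_{j\delta,l\delta}\eta_l\|\lesssim\frac{\|\eta_l\|}{(l-j)\log n}.\tag{8}$$
Let $t=(l-j)\delta/2$ and $0\le\tau\le t$. If $p=1$, put $\nu(\tau)=\rho(l\delta-t+\tau,\cdot)$. If $p=2$, let $\nu(\tau)$ be the average of $\rho(i\delta-t+\tau,\cdot)$ over the pooled indices $i$. These times are nonnegative because $t\le\lfloor N/2\rfloor\delta$.

In both cases, $\nu(t)=\nu_l$ and $|\nabla\log\nu|\le L$. Moreover, $\nu$ solves the forward Kolmogorov equation with the coefficients at time $l\delta-t+\tau$.

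Let $m(\tau)$ solve the same forward equation from an arbitrary smooth $m(0)$. By the product rule, $w=m/\nu$ solves the equation of Lemma 5 with the bounded drift $\tilde b=\operatorname{div}a+a\nabla\log\nu-b$. Since $\eta_l$ is orthogonal to $V_M$ in $L^2(\nu_l)$,
$$\big|\langle m(0),P_{l\delta-t,l\delta}\eta_l\rangle\big|=\Big|\int w(t)\eta_l\nu_l\Big|=\Big|\int\big((I-Q_M)w(t)\big)\eta_l\nu_l\Big|\lesssim\frac{\log M}{M^2t}\|m(0)\|\|\eta_l\| .$$
The remaining operator $P_{j\delta,l\delta-t}$ is bounded, and $\log M\lesssim\log n$. This proves (8).

Since $\sum_{i\le N}1/i\lesssim\log n$, equations (6)–(8) give
$$\max_j\|\bar e_j\|\lesssim M^{-\beta}+\max_j\|\bar e_j\|/\log n.$$
For large $n$, the last term can be absorbed into the left side. ∎

The functions $u_j$ are uniformly Lipschitz, and $a$ and $b$ are bounded. Together with Lemma 6 and (2), this yields
$$\operatorname{Var}\big(u_{j+1}(\xi_j')\mid\xi_j\big)\lesssim\delta,\qquad \mathcal Q(\bar e)\lesssim Nr,\qquad \mathcal Q(\bar v)\lesssim\mathcal Q(u)+\mathcal Q(\bar e)\lesssim1.\tag{9}$$

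### A.6 Completing The Proof

Let $\Omega$ be the event that $\Omega_N$ holds for every sample used, and put $e=\hat v-\bar v$. By clipping, (3) and Lemma 6, it remains to show
$$\mathbb E\big[\|Q_Ke_0\|^21_\Omega\big]\lesssim r .$$

**The outcome regression.** Let $\hat g$ be the least-squares fit of $Y$ on $Z_N$ in $V_J$, where $J\le M$. By linearity, $\hat g-Q_Ju_N=g_1+g_2$, where $g_1$ is the fit of $Y-u_N(Z_N)$ and $g_2$ is the fit of $(I-Q_J)u_N$.

Condition on the states $Z_0,\dots,Z_N$ of all series. The variables $Y-u_N(Z_N)$ are then independent, centered and bounded. On the event $\Omega_N$ of the sample used, $g_1$ is therefore centered with covariance $\preceq CI/n$. Since least squares contracts the empirical norm, $\mathbb E[\|g_2\|^21_{\Omega_N}]\lesssim J^{-2\beta}$.

**The error recursion.** We claim that
$$e_j=\hat A_je_{j+1}+\hat G_j^{-1}\big(\zeta_j(u)+y_j\big).\tag{10}$$
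For both $v=u$ and $v=\bar v$, the population expectation in the definition of $\zeta_j(v)$ is zero. For $p=1$, the normal equations therefore give (10) with $y_j=-\zeta_j(\bar e)$.

For $p=2$, let superscripts indicate the part of the data. The matrices $\hat A_j=\hat A$, $\hat G_j=\hat G$ and $W_j$ come from part 2. The update in Algorithm 1 gives
$$\hat G(e_j-\hat Ae_{j+1})=\zeta_j^{(3)}(\tilde v)-\zeta_j^{(2)}(\tilde v-\bar v),$$
because the two population terms cancel. Thus (10) holds with $\zeta_j(u)=\zeta_j^{(3)}(u)$ and
$$y_j=\zeta_j^{(3)}(\tilde v-u)-\zeta_j^{(2)}(\tilde v-\bar v).$$

Unrolling (10) gives three terms:
$$Q_Ke_0=W_Ne_N+\sum_{j<N}W_j\hat G_j^{-1}\zeta_j(u)+\sum_{j<N}W_j\hat G_j^{-1}y_j .$$
We bound the second moment of each on $\Omega$.

**First term.** Apply the outcome regression bounds with $J=M$, and then Lemma 3. The second moment is
$$\lesssim\frac1n\sum_{|k|\le K}e^{-cN\lambda_k}+M^{-2\beta}\lesssim\frac1n\sum_{|k|\le K}(N\lambda_k)^{-p}+M^{-2\beta}\le r .$$

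**Second term, $p=1$.** On $\Omega$, we may multiply the $j$th summand by $1_{\Omega_j}$. The matrix $1_{\Omega_j}W_j\hat G_j^{-1}$ depends only on the states up to step $j$. Given these states, $\zeta_j(u)$ is centered with covariance $\preceq C\delta\hat G_j/n$, by (9). The modified summands are therefore martingale differences. By Lemma 3, the second moment of their sum is
$$\lesssim\frac\delta n\sum_{|k|\le K}\sum_{j\ge0}e^{-cj\lambda_k}\lesssim\frac1{nN}\sum_{|k|\le K}\lambda_k^{-1}=s_K .$$

**Second term, $p=2$.** Let $\Gamma_{jl}=\mathbb E[\zeta_j(u)\zeta_l(u)^\top]$. By stationarity, the variables $u_{j+1}(Z_{i+1})-u_j(Z_i)$ are martingale differences in $i$. Hence (9) gives $\|\Gamma_{jj}\|_{\rm op}\lesssim\delta/(nN)$. By Cauchy–Schwarz, the same bound holds for every $\Gamma_{jl}$.

Condition on part 2, which is independent of part 3, and suppose its event $\Omega_N$ holds. By Lemma 3, the second moment is
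$$\sum_{j,l}\operatorname{Tr}\big(W_l^\top W_j\hat G^{-1}\Gamma_{jl}\hat G^{-1}\big)\lesssim\frac1{nN^2}\sum_{|k|\le K}\Big(\sum_{j\ge0}e^{-cj\lambda_k}\Big)^2\lesssim s_K .$$

**Third term.** By Lemma 2, its squared norm is $\lesssim\sum_j\|y_j\|_-^2$ on $\Omega$. For $p=1$, Lemma 4 and (9) bound the expectation by $C\kappa Nr$. This is $\lesssim r$ by (2).

For $p=2$, the pilot error $\tilde v-\bar v$ satisfies the recursion of Lemma 2 on part 1, with inputs $\zeta_j^{(1)}(\bar v)$. Lemmas 2 and 4, equation (9) and the outcome regression bounds with $J=K_0$ give
$$\mathbb E\big[\mathcal Q(\tilde v-\bar v)1_{\Omega_N^{(1)}}\big]\lesssim K_0^d/n+K_0^{-2\beta}+\kappa\lesssim K_0^{-2\beta}+\kappa .$$
Now condition on part 1 and apply Lemma 4 to parts 2 and 3. By (9) and (2),
$$\mathbb E\Big[1_\Omega\sum_j\|y_j\|_-^2\Big]\lesssim\kappa\big(K_0^{-2\beta}+\kappa+Nr\big)\lesssim r\,(\log n)^{2d}\big(NK_0^{-2\beta}+N^2r\big)\lesssim r .$$
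This proves Theorem 1. ∎

## B PROOF OF THEOREM 2

Theorem 1 gives the privileged upper bound. For the classical upper bound, fit $Y$ on $X_0$ in $V_{K_0}$ and clip. The outcome regression argument of Section A.6, applied at time zero, gives risk $\lesssim K_0^d/n+K_0^{-2\beta}$, as required.

For the lower bounds, we use Assouad's lemma (Tsybakov, 2009, Chapter 2) in the following form. Consider systems indexed by sign vectors $\omega$, with uniform $X_0$ and prediction functions $h_\omega$. Suppose that
$$\|h_\omega-h_{\omega'}\|^2\ge\sum_i\pi_i1\{\omega_i\ne\omega_i'\}.$$
Suppose also that the Kullback–Leibler divergence for one series is at most $1/(2n)$ whenever $\omega$ and $\omega'$ differ in one sign. Then the minimax risk is at least $\frac1{16}\sum_i\pi_i$.

Indeed, rounding $\hat h$ to the nearest $h_\omega$ at most doubles its error in norm. By Pinsker's inequality, each sign is then misidentified with average probability at least $1/4$.

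Both constructions use outcomes $Y\in\{-1,1\}$ and perturb the function
$$u^0(t,x)=\tfrac12e^{(t-1)/2}\sin x_1,\qquad (\partial_t+\tfrac12\Delta)u^0=0 .$$
On the cube $O=(-1,1)^d$, we have $\partial_1u^0\ge c$. Below, $\epsilon>0$ is a sufficiently small constant, and hidden constants do not depend on it. We use two elementary facts:

- For two random signs with means in $[-\frac34,\frac34]$, the divergence is at most a constant times the squared difference of the means.
- If $R\ge1$, $s>0$ and $\|\nabla^mf\|_\infty\le AR^{m-s}$ for $0\le m\le\lceil s\rceil$, then $\|f\|_{C^s}\lesssim A$.

### B.1 The Floor

We choose the prediction function first and then solve for a drift that produces it.

**Construction.** Let $2^J\asymp n^{1/(2\beta+d-2p)}$. Take compactly supported orthonormal wavelets of class $C^{\lceil\beta\rceil}$ (Daubechies, 1992). Keep those $\psi_i$ that are supported in $[-\frac12,\frac12]^d$ and whose level $j=j(i)$ lies between a large constant $j_0$ and $J$. We may assume $J\ge j_0$, since the minimax risk is nonincreasing in $n$.

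Level $j$ contains $\asymp2^{jd}$ functions, whose supports have bounded overlap. For $m\le\lceil\beta\rceil$, they satisfy
$$\|\nabla^m\psi_i\|_\infty\lesssim2^{j(m+d/2)},\qquad \|\nabla^m\psi_i\|\lesssim2^{jm}.$$
Mollify this finite family at a sufficiently small scale. The functions become smooth, these properties persist, and their Gram matrix is $\succeq I/2$.

Let $\theta_j(t)=e^{-4^jt}$ if $p=1$, and $\theta_j(t)=e^{(t-1)/2}$ if $p=2$. Define
$$\alpha_j=\epsilon n^{-1/2}2^{-pj},\qquad v=\sum_i\omega_i\alpha_{j(i)}\theta_{j(i)}(t)\psi_i(x),\qquad u=u^0+v .$$
Take $S_0$ uniform, $a=I$ and $\mathbb E[Y\mid S_1]=u(1,S_1)$. Take $b=(b_1,0,\dots,0)$, where
$$b_1=-\frac{(\partial_t+\frac12\Delta)v}{\partial_1u}\ \text{ on }O,\qquad b_1=0\ \text{ elsewhere}.$$

**Membership in $\mathcal P_p$.** We have $|\theta_j'|\le4^j\theta_j$ and $\sum_{j\le J}\alpha_j2^{j(\beta+d/2)}\lesssim\epsilon$. Summing over levels gives, uniformly in $t$,
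$$\|v\|_{C^\beta}+\|(\partial_t+\tfrac12\Delta)v\|_{C^{\beta-2}}\lesssim\epsilon .$$
Thus $|u|\le\frac34$ and $\partial_1u\ge c$ on $O$. The drift is smooth, with $\|b\|_{C^{\beta-2}}\lesssim\epsilon$.

By construction, $\partial_tu+\frac12\Delta u+b\cdot\nabla u=0$. Itô's formula identifies $u$ with the conditional mean of $Y$. For $p=2$, the factor $e^{(t-1)/2}$ cancels from $b$, so the system is stationary.

It remains to check the density. Duhamel's formula gives
$$\rho(t)=1-\int_0^t\operatorname{div}e^{(t-\tau)\Delta/2}(b\rho)(\tau)\,d\tau .$$
With $s=\min\{\beta-2,\frac12\}$, the heat semigroup satisfies $\|\operatorname{div}e^{\tau\Delta/2}F\|_{C^1}\lesssim\tau^{s/2-1}\|F\|_{C^s}$ for $0<\tau\le1$. This bound is integrable in $\tau$, so
$$\sup_t\|\rho-1\|_{C^1}\lesssim\epsilon\sup_t\|\rho\|_{C^1}.$$
For small $\epsilon$, this gives $|\nabla\log\rho|\lesssim\epsilon$.

**Divergence.** Flip one sign at level $j$. In $L^2$, the numerator and the denominator of $b_1$ each change by $\lesssim\alpha_j4^j\theta_j(t)$. The numerator is bounded, and the denominator is bounded below. By Girsanov's theorem, the divergence for an entire path and its outcome is
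$$\lesssim\alpha_j^216^j\int_0^1\theta_j^2\,dt+\alpha_j^2\lesssim\alpha_j^24^{pj}=\epsilon^2/n .$$

**Conclusion.** Since $\theta_j(0)\asymp1$, Assouad's lemma applies with $\pi_i\asymp\alpha_{j(i)}^2$. The minimax risk is
$$\gtrsim\frac{\epsilon^2}n\sum_{j=j_0}^J2^{j(d-2p)}\asymp\epsilon^2r_p(n).$$

### B.2 The Dependence On $T$

In this section, let $K=(nT^p)^{1/(2\beta+d)}$. We must show $\mathcal R_p(n,T)\gtrsim K^{-2\beta}$.

If $K^2<T$, then $K^{2\beta+d-2p}>n$. In that case $K^{-2\beta}\le r_p(n)$, and Section B.1 suffices. We therefore assume $K^2\ge T$.

We observe a Brownian motion through an unknown change of coordinates. We make this change volume-preserving, so that the marginal distributions reveal nothing about it.

**Construction.** Since $d\ge2$, there is a smooth divergence-free field $F$, compactly supported in the open unit ball, with $F_1\not\equiv0$. For example, take $F=(\partial_2\vartheta,-\partial_1\vartheta,0,\dots,0)$ for a bump function $\vartheta$. Place $\asymp K^d$ disjoint open balls of radius $1/K$ in $O$, with centers $x^{(i)}$. Put
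$$F_\omega(x)=\epsilon K^{-\beta}\sum_i\omega_iF\big(K(x-x^{(i)})\big).$$

Let $\Phi_\omega^\theta$ be the flow of $F_\omega$ for time $\theta\in[-1,1]$. It preserves volume, maps each ball to itself, and fixes all other points. After rescaling ball $i$ to the unit ball, it is the flow of $F$ for time $\theta\omega_i\epsilon K^{1-\beta}$. Hence, for $0\le m\le\lceil\beta\rceil$,
$$\|\nabla^m(\Phi_\omega^\theta-\mathrm{id})\|_\infty\lesssim\epsilon K^{m-\beta},\qquad \|\Phi_\omega^1-\mathrm{id}-F_\omega\|_\infty\lesssim\epsilon^2K^{1-2\beta}.\tag{11}$$

If $p=2$, let $\theta(t)=1$. If $p=1$, let $\theta(t)=\chi(K^2t)$, where $\chi$ is a fixed smooth function with values in $[0,1]$, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. With $B$ a Brownian motion started uniformly, set
$$S_t=\Psi_t(B_t),\qquad \Psi_t=\Phi_\omega^{-\theta(t)},\qquad \mathbb E[Y\mid S_1]=u^0(1,B_1).$$

**Membership in $\mathcal P_p$.** Volume preservation gives $\rho\equiv1$. By Itô's formula,
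$$a=(\nabla\Psi_t\nabla\Psi_t^\top)\circ\Psi_t^{-1},\qquad b=(\partial_t\Psi_t+\tfrac12\Delta\Psi_t)\circ\Psi_t^{-1},$$
where $\nabla\Psi_t$ is the Jacobian matrix. From (11) and $|\theta'|\lesssim K^2$, we get
$$|a-I|+|\nabla a|+|b|\lesssim\epsilon K^{2-\beta}\le\epsilon.$$
For $p=2$, these coefficients do not depend on time.

The conditional mean is $u(t,x)=u^0(t,\Phi_\omega^{\theta(t)}(x))$. The chain rule and (11) give $\|\nabla^m(u-u^0)\|_\infty\lesssim\epsilon K^{m-\beta}$ for $m\le\lceil\beta\rceil$. Thus $\|u-u^0\|_{C^\beta}\lesssim\epsilon$.

**Separation.** By (11),
$$h_\omega=u^0(0,\cdot)+\partial_1u^0(0,\cdot)\,(F_\omega)_1+O(\epsilon^2K^{1-2\beta}).$$
On ball $i$, this function depends only on $\omega_i$. For small $\epsilon$, we may therefore take $\pi_i\asymp\epsilon^2K^{-2\beta-d}$.

**Divergence.** Extend the flows periodically to $\mathbb R^d$. Reveal to the learner the observations lifted along the path to $\mathbb R^d$, starting in $[-\pi,\pi)^d$. This can only increase the divergence. Write $\theta_j=\theta(j/T)$. All Jacobian determinants equal one, so the density of the lifted observations is
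$$\text{const}\cdot1\{x_0\in[-\pi,\pi)^d\}\exp\Big(-\frac T2\sum_{j<T}\big|\Phi_\omega^{\theta_{j+1}}(x_{j+1})-\Phi_\omega^{\theta_j}(x_j)\big|^2\Big),$$
with a constant that does not depend on $\omega$.

Let $\omega'$ differ from $\omega$ only in sign $i$. Under the system $\omega$, put
$$D_j=\big(\Phi_{\omega'}^{\theta_j}\circ\Phi_\omega^{-\theta_j}-\mathrm{id}\big)(B_{j/T}).$$
This is a periodic function of $B_{j/T}$ that vanishes off ball $i$. By (11), $\mathbb E|D_j|^2\lesssim\epsilon^2K^{-2\beta-d}$. The divergence of the lifted observations equals
$$\frac T2\sum_{j<T}\mathbb E|D_{j+1}-D_j|^2+T\sum_{j<T}\mathbb E\big[(B_{(j+1)/T}-B_{j/T})\cdot(D_{j+1}-D_j)\big].$$

Each Brownian increment is centered and independent of $B_{j/T}$. It is also independent of $B_{(j+1)/T}$ modulo $2\pi$, because $B_{j/T}$ is uniform modulo $2\pi$. The second sum therefore vanishes.

The outcome adds at most $C\,\mathbb E|D_T|^2$, so the total divergence is $\lesssim T\sum_{j\le T}\mathbb E|D_j|^2$. For $p=2$, this sum has $T+1$ terms. For $p=1$, only $D_0$ can be nonzero, since $K^2\ge T$. In both cases, the divergence is
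$$\lesssim\epsilon^2T^pK^{-2\beta-d}=\epsilon^2/n .$$

**Conclusion.** Assouad's lemma gives $\mathcal R_p(n,T)\gtrsim\epsilon^2K^{-2\beta}$. Together with Section B.1, this proves the privileged lower bound.

Finally, every classical learner is also a privileged learner for $T=1$. Hence
$$\mathcal R_p^{\rm cl}(n)\ge\mathcal R_p(n,1)\gtrsim n^{-2\beta/(2\beta+d)}.\qquad∎$$
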